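# Stress scenario selection when heavy-tailed factors do not determine the loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately one can locate the most likely factor scenario behind a large loss when the factors explain only part of that loss. We use the model of Glasserman, Kang and Kang, in which factors and loss are jointly elliptical with tail index $\nu>1$. We take the density to be centred and radially nonincreasing, with multiple correlation $0<\rho<1$. We show that their limiting multiplier $(\nu-1)/\nu$ is too small for every such $\rho$, and we give the correct one. We then find the minimax error from $n$ large-loss observations, for $\nu>4$ and tails in an $s$-Hölder neighbourhood of a power law ($s\ge1$) with a quadratically separated mode. Below an explicit critical correlation, the error is of order $n^{-s/(2s+1)}$. At and above it, the order is $n^{-(s-1/2)/(2s+1)}$ for $s\ge3/2$ and $n^{-1/4}(\log n)^{1/2}$ for $s<3/2$. The lower bounds hold even if the tail index and dispersion matrix are known, and they rule out valid confidence regions of width $n^{-1/2}$.

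## 1. Introduction

A reverse stress test looks for the most likely move in market factors $\mathbf Z$, given that a portfolio loss $L$ exceeds a level $\ell$. Glasserman *et al.* (2015), hereafter GKK, proposed a simple method. They form an empirical likelihood region for $\mathbb E[\mathbf Z\mid L\ge\ell]$ and multiply it by a scalar $\kappa_\ell$. Their Proposition 1 states that $\kappa_\ell\to(\nu-1)/\nu$ for elliptical distributions with tail index $\nu$, and their Theorem 1 gives the coverage of the scaled region. With $n$ large-loss observations, the region has relative width $n^{-1/2}$.

GKK expressly allow losses that are not a function of the factors. This case matters because a stress scenario seldom specifies every source of risk. Our objective is to find what can be achieved in it. We consider centred, regularly varying elliptical distributions with radially nonincreasing densities, and we write $\rho\in(0,1)$ for the multiple correlation of $L$ with $\mathbf Z$.

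We first show that the stated limit of $\kappa_\ell$ is incorrect for every such $\rho$, and we find the correct limit (Proposition 1). The argument in GKK locates the joint mode of $(\mathbf Z,L)$, whereas their scenario is defined as the mode of $\mathbf Z$. Their numerical examples use losses that are linear in the factors and are not affected.

One might hope to repair the method by correcting or estimating the multiplier. Our main result, Theorem 1, shows that no repair can keep the width $n^{-1/2}$. It gives the exact minimax rate over Hölder neighbourhoods of a power-law tail, assuming a quadratically separated mode and, for the upper bound, either $\nu>4$ or a known dispersion matrix.

The rate changes at a critical correlation $\rho_*$, and it is slower when the factors explain *more* of the loss. In the Lipschitz case it is $n^{-1/3}$ for $\rho<\rho_*$ and $n^{-1/4}(\log n)^{1/2}$ for $\rho_*\le\rho<1$. Corollary 2 transfers the lower bound to the regime used by GKK, in which the distribution is fixed and $\ell\to\infty$.

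Several papers build on GKK. Zhou and Nolde (2025) combine the elliptical estimator with extreme value techniques and prove consistency and asymptotic normality. Zhou and Nolde (2024) use vine copulas, and observe in simulations that working from a fitted conditional distribution of the loss tends to overestimate the scenario. Deo (2026) and Gupta and Deo (2026) study the generation of scenarios at high loss levels. We know of no earlier formula for the multiplier, or minimax rate, in the elliptical model with $\rho<1$.

Our tools have precedents in nonparametric statistics. Slow rates for modes go back to Chernoff (1964), and Tsybakov (1990) gives the rate $n^{-(s-1)/(2s+d)}$ for a general smooth density in $d$ dimensions. Elliptical symmetry is known to remove the dimension from rates of density estimation (Liebscher 2005). The singularity behind our slower rates is that of Wicksell's problem (Groeneboom and Jongbloed 1995). The lower bounds use the second moment method (Ingster and Suslina 2003) and the testing argument of Low (1997) for confidence intervals.

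Section 2 reduces the problem to one dimension, section 3 derives the multiplier, and section 4 gives the rates. Section 5 concludes. All proofs are in the appendix.

## 2. Reverse stress testing with unexplained losses

Let $\mathbf Y=(\mathbf Z,L)\in\mathbb R^d\times\mathbb R$ have a density proportional to $g(\mathbf y^\top\Sigma^{-1}\mathbf y)$, with $g$ nonincreasing. The matrix $\Sigma$ is positive definite and scaled so that $\Sigma_{LL}=1$. With $R^2=\mathbf Y^\top\Sigma^{-1}\mathbf Y$, we assume that $\mathbb P(R>r)$ is regularly varying with index $-\nu$, where $\nu>1$. Set

$$\boldsymbol\beta=\Sigma_{ZL},\qquad \|\mathbf z\|^2=\mathbf z^\top\Sigma_{ZZ}^{-1}\mathbf z,\qquad \rho=\|\boldsymbol\beta\|,\qquad \sigma=\sqrt{1-\rho^2},\qquad m=\nu+d .$$

We assume $0<\rho<1$. These assumptions hold throughout.

As in GKK, a most likely loss scenario $\mathbf z^*(\ell)$ maximizes the conditional density of $\mathbf Z$ given $L\ge\ell$, and $\bar{\mathbf z}(\ell)=\mathbb E[\mathbf Z\mid L\ge\ell]$. For a function $F$ on $[1,\infty)$, define the *profile*

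$$M_F(t)=\int_{e(t)}^\infty F(t^2+y^2)\,dy,\qquad e(t)=\frac{1-\rho t}{\sigma}. \tag{1}$$

Here $t$ is the standardized factor move and $y$ is the standardized unexplained shock, both in units of $\ell$. The loss reaches $\ell$ when $y\ge e(t)$.

**Lemma 1.** *The most likely loss scenarios are exactly the points $(\ell t^*/\rho)\boldsymbol\beta$, where $t^*$ maximizes $M_F$ for $F(v)=g(\ell^2v)$. At least one exists.*

## 3. The scaling multiplier

For $0<\theta<\pi$, let

$$Q(\theta)=\frac{m+1}{\sin^{m+1}\theta}\int_0^\theta\sin^{m+1}\phi\,d\phi .$$

This function increases strictly from $0$ to $\infty$ (section A.1). Define $\theta$ and $t_0$ by

$$Q(\theta)=\rho/\sigma,\qquad t_0=(\rho+\sigma\cot\theta)^{-1}. \tag{2}$$

**Proposition 1.** *Under the assumptions of section 2, $\mathbf z^*(\ell)=\kappa_\ell\bar{\mathbf z}(\ell)$ for a scalar $\kappa_\ell$, and as $\ell\to\infty$,*

$$\kappa_\ell\to\kappa=\frac{\nu-1}{\nu}\cdot\frac1{\rho^2+\rho\sigma\cot\theta}>\frac{\nu-1}{\nu}.$$

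The value $\theta=\pi/2$ defines the critical correlation $\rho_*$:

$$\frac{\rho_*}{\sqrt{1-\rho_*^2}}=Q(\pi/2)=\frac{\sqrt\pi\,\Gamma(m/2+1)}{\Gamma((m+1)/2)}. \tag{3}$$

For an exact example, take a bivariate $t$ distribution with $\nu=5$, so that $d=1$. At $\rho^2=\rho_*^2=256/281$, the limit is $\kappa=281/320$ rather than $4/5$. Table 1 shows that even a small unexplained component has a visible effect.

*Table 1. The limiting multiplier for $\nu=5$ and $d=2$.*

| $\rho^2$ | $\to0$ | 0.50 | $\rho_*^2\approx0.92$ | 0.99 | $\to1$ |
|---|---|---|---|---|---|
| $\kappa$ | 0.90 | 0.89 | 0.87 | 0.84 | 0.80 |

Let $\mathcal C_{1-\alpha,n}$ be the empirical likelihood region of GKK. It is built from $n$ independent draws from the conditional distribution given $L\ge\ell$.

**Corollary 1.** *Suppose $\nu>2$ and $n,\ell\to\infty$. Then $\mathcal C_{1-\alpha,n}$ has diameter $O_P(\ell/\sqrt n)$. If $\kappa'_\ell\to(\nu-1)/\nu$, then $\mathbb P(\mathbf z^*(\ell)\in\kappa'_\ell\,\mathcal C_{1-\alpha,n})\to0$.*

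Scaling by the exact ratio $\kappa_\ell$ does preserve coverage, but that ratio depends on the unknown function $g$. We next determine the cost of not knowing it.

## 4. Limits on estimation

### 4.1. A class of tails

We observe $n$ independent draws $\mathbf Y_i=(\mathbf Z_i,L_i)$ from the law of $\mathbf Y$ given $L\ge\ell$. Let $F_0(v)=v^{-(m+1)/2}$.

For $s\ge1$, let $\|u\|_s$ be the Hölder norm on $[0,\infty)$. It is the sum of the supremum norms of the derivatives of orders $0,\dots,k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constant of $u^{(k)}$. Thus $s=1$ is the Lipschitz case.

Fix $d,\nu,\rho,s$ and $\varepsilon,\gamma>0$. Let $\mathcal P$ consist of the distributions of section 2 that satisfy two conditions.

* **(a)** For $v\ge1$, $g(\ell^2v)$ is proportional to $F(v)=F_0(v)\{1+u(\log v)\}$, where $\|u\|_s\le\varepsilon$ and $u(\infty)=0$.
* **(b)** For all $t$, $M_F(t)\le M_F(t^*)\,[1-\gamma\min\{(t-t^*)^2,1\}]$.

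Condition (b) excludes near ties between distant scenarios. We write $\mathbb P_0$ for a member with $u=0$, whose tail is an exact power law.

### 4.2. An estimator

Split the sample in half. From the first half, compute

$$\hat{\boldsymbol\beta}=\frac{\sum\mathbf Z_i}{\sum L_i},\qquad \hat\Sigma_{ZZ}=\hat{\boldsymbol\beta}\hat{\boldsymbol\beta}^\top+\frac{\sum(\mathbf Z_i-\hat{\boldsymbol\beta}L_i)(\mathbf Z_i-\hat{\boldsymbol\beta}L_i)^\top}{\sum L_i(L_i-\ell)}. \tag{4}$$

Together with $\hat\Sigma_{ZL}=\hat{\boldsymbol\beta}$ and $\hat\Sigma_{LL}=1$, this defines $\hat\Sigma$ and its multiple correlation $\hat\rho$. If $\Sigma$ is known, use it instead.

For the $n'$ remaining observations, put $V_i=\mathbf Y_i^\top\hat\Sigma^{-1}\mathbf Y_i/\ell^2$ and

$$\hat F(v)=\frac1{n'}\sum_i\frac{K_h(v-V_i)}{W(V_i)},\qquad W(v)=v^{(d-1)/2}\,\mathbb P(U_1\ge v^{-1/2}).$$

Here $\mathbf U$ is uniform on the unit sphere of $\mathbb R^{d+1}$, and $K_h=h^{-1}K(\cdot/h)$. The kernel $K$ is smooth and supported on $[-1,1]$. It has integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Take $h=1/n$ if $\rho\ge\rho_*$ and $s<3/2$, and $h=n^{-1/(2s+1)}$ otherwise.

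Let $\hat M$ denote (1) with $\hat\rho$ in place of $\rho$. Let $\hat t$ maximize $\hat M_{\hat F}$ over the fixed interval $J$ around $t_0$ specified in section A.2. The estimator is

$$\hat{\mathbf z}=(\ell\hat t/\hat\rho)\,\hat{\boldsymbol\beta}. \tag{5}$$

The constants defining $\mathcal P$ enter only through $J$, $K$ and $h$.

### 4.3. Optimal rates

Define

$$r_n=\begin{cases}n^{-s/(2s+1)}, & \rho<\rho_*,\\[2pt] n^{-(s-1/2)/(2s+1)}, & \rho\ge\rho_*,\ s\ge3/2,\\[2pt] n^{-1/4}(\log n)^{1/2}, & \rho\ge\rho_*,\ 1\le s<3/2.\end{cases} \tag{6}$$

**Theorem 1.** *Fix $d\ge1$, $\nu>1$, $0<\rho<1$ and $s\ge1$, and let $\varepsilon,\gamma>0$ be sufficiently small. For each $\eta>0$ there are $c,C>0$ such that the following hold for all large $n$, uniformly in $\ell>0$.*

*(i) Every estimator $\tilde{\mathbf z}$ satisfies*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\tilde{\mathbf z}-\mathbf z^*(\ell)\|\ge c\,\ell r_n\big)\ge\tfrac12-\eta .$$

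*(ii) Every confidence region $\mathcal C$ for $\mathbf z^*(\ell)$ with coverage at least $1-\alpha$ throughout $\mathcal P$ satisfies*
$$\mathbb P_0(\operatorname{diam}\mathcal C\ge c\,\ell r_n)\ge1-2\alpha-\eta .$$

*(iii) If $\nu>4$, or if $\Sigma$ is known, the estimator (5) satisfies*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\hat{\mathbf z}-\mathbf z^*(\ell)\|>C\ell r_n\big)\le\eta .$$

*Parts (i) and (ii) remain true when $\Sigma$ is fixed and known.*

In every case $\sqrt n\,r_n\to\infty$. By (ii), a valid region must be this wide even when the data follow an exact power law.

The transition has a geometric explanation. Since $e(t_0)=t_0\cot\theta$, we have $e(t_0)>0$ exactly when $\rho<\rho_*$. In that case the most likely factor move needs an adverse unexplained shock to produce the loss. The half-line of integration in (1) crosses the contours of the density transversally, and the slope of the profile involves a point value of $F$.

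When $\rho\ge\rho_*$, the factor move produces the loss on its own. The half-line then contains the point $y=0$, where it is tangent to a contour. The slope now involves a derivative of $F$ of order one half, which is harder to estimate.

### 4.4. A fixed distribution and growing loss levels

The unfavourable distributions in Theorem 1 depend on $n$. They can be combined into a single distribution.

**Corollary 2.** *Fix the parameters of Theorem 1, the matrix $\Sigma$ and levels $\ell_n\to\infty$. There is a $c>0$ with the following property. For any estimators $\tilde{\mathbf z}_n$ based on $n$ observations with $L\ge\ell_n$, some distribution of section 2 satisfies (a) at every level $\ell\ge1$ and has*

$$\limsup_{n\to\infty}\mathbb P\big(\|\tilde{\mathbf z}_n-\mathbf z^*(\ell_n)\|\ge c\,\ell_nr_n\big)\ge\tfrac13 .$$

*In particular, no regions computed from the data, $\nu$ and $\Sigma$ have both diameter $O_P(\ell_n/\sqrt n)$ and limiting coverage above $2/3$ under every such distribution.*

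## 5. Concluding remarks

In the heavy-tailed elliptical model, an unexplained loss component moves the most likely scenario and makes it harder to estimate. Its direction $\boldsymbol\beta$ can still be estimated at rate $n^{-1/2}$ when $\nu>2$, so the slower rates concern only its magnitude. One can avoid them by changing the target to $\ell\boldsymbol\beta$, the factor part of the joint mode of $(\mathbf Z,L)$. The multiplier of GKK is correct for that target. We have not treated light tails or adaptation to unknown smoothness.

## References

Chernoff, H., Estimation of the mode. *Ann. Inst. Statist. Math.*, 1964, **16**, 31–41.

de Haan, L. and Ferreira, A., *Extreme Value Theory: An Introduction*, 2006 (Springer: New York).

Deo, A., Generating plausible stress scenarios via large deviations. arXiv:2606.31122, 2026.

Glasserman, P., Kang, C. and Kang, W., Stress scenario selection by empirical likelihood. *Quant. Finance*, 2015, **15**, 25–41.

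Groeneboom, P. and Jongbloed, G., Isotonic estimation and rates of convergence in Wicksell's problem. *Ann. Statist.*, 1995, **23**, 1518–1542.

Gupta, M. and Deo, A., Simulating stress laws under extremal dependence: Characterizing what generative models must preserve. arXiv:2608.13056, 2026.

Ingster, Yu.I. and Suslina, I.A., *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, 2003 (Springer: New York).

Liebscher, E., A semiparametric density estimator based on elliptical distributions. *J. Multivariate Anal.*, 2005, **92**, 205–225.

Low, M.G., On nonparametric confidence intervals. *Ann. Statist.*, 1997, **25**, 2547–2554.

Tsybakov, A.B., Recursive estimation of the mode of a multivariate distribution. *Probl. Inf. Transm.*, 1990, **26**, 31–37.

Zhou, M. and Nolde, N., Reverse stress testing via multivariate modeling with vine copulas. arXiv:2404.00109, 2024.

Zhou, M. and Nolde, N., Extreme value techniques for stress scenario selection under elliptical symmetry and beyond. *Stat. Risk Model.*, 2025, doi:10.1515/strm-2024-0022.

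## Appendix A. Proofs

Write $b=\rho/\sigma$ and $M_0=M_{F_0}$. The positive constants $c,C$ may change from line to line. On the range of integration in (1) we have $t^2+y^2\ge1$, with equality only at $(t,y)=(\rho,\sigma)$. Since $\int dy/\max(1,y^2)=4$, every function $q$ satisfies

$$\sup_t|M_q(t)|\le4\sup_{v\ge1}v|q(v)|. \tag{7}$$

### A.1. The profile and the multiplier

We use two standard facts (de Haan and Ferreira 2006, Appendix B.1).

* If $f$ is monotone and $\int_x^\infty f$ is regularly varying with index $-a<0$, then $f$ is regularly varying with index $-a-1$.
* If $f$ is regularly varying with index $-a$, then $f(xv)/f(x)\to v^{-a}$ locally uniformly. For each $a'<a$ and all large $x$, the ratio is at most $2v^{-a'}$ on $v\ge1$.

Now $\mathbb P(R>r)$ is proportional to $\int_{r^{d+1}}^\infty g(x^{2/(d+1)})\,dx$. Hence $g$ is regularly varying with index $-(m+1)/2<-1$, and

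$$\sup_{v\ge1}v\,\big|g(\ell^2v)/g(\ell^2)-F_0(v)\big|\to0\qquad(\ell\to\infty). \tag{8}$$

*Proof of Lemma 1.* Choose $A$ with $A\Sigma_{ZZ}A^\top=I$ and $A\boldsymbol\beta=(\rho,0,\dots,0)^\top$. The vector $(A\mathbf Z,\{L-\rho(A\mathbf Z)_1\}/\sigma)$ is spherical. The conditional density of $A\mathbf Z/\ell$ at $(t,\mathbf z')$ is therefore proportional to

$$\int_{e(t)}^\infty F(t^2+|\mathbf z'|^2+y^2)\,dy\le M_F(t).$$

Equality for some $\mathbf z'\ne0$ would make the monotone function $F$ eventually constant, which is impossible. By dominated convergence, $M_F$ is continuous and vanishes at $\pm\infty$, so it attains its maximum. Transforming back gives the result. ∎

*Proof of Proposition 1.* Since $\cos\theta\le\cos\phi$ for $0\le\phi\le\theta$,

$$Q(\theta)\cot\theta\le\frac{m+1}{\sin^{m+2}\theta}\int_0^\theta\sin^{m+1}\phi\cos\phi\,d\phi=\frac{m+1}{m+2}. \tag{9}$$

Thus $Q'=(m+1)(1-Q\cot\theta)>0$. Also $Q(0+)=0$ and $Q(\pi-)=\infty$.

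Let $k(x)=(1+x^2)^{-(m+1)/2}$ and $H(x)=\int_x^\infty k$. For $t>0$, put $x=e(t)/t\in(-b,\infty)$. Then $1/t=\sigma(b+x)$ and

$$M_0(t)=\sigma^m(b+x)^mH(x).$$

Integrating the identity $(xk)'=-mk+(m+1)k/(1+x^2)$ from $x=\cot\phi$ to infinity gives $mH(x)/k(x)-x=Q(\phi)$. Therefore

$$\frac{d}{dx}\log M_0=\frac{k(x)}{(b+x)H(x)}\,\{Q(\phi)-b\}.$$

The only zero is at $\phi=\theta$. It lies in the allowed range, because $b+x=mH/k>0$ there. As $Q'>0$ and $\phi$ decreases in $x$, this zero is a nondegenerate maximum. For $t\le0$ we have $M_0(t)\le M_0(0)$. So $t_0$ is the unique maximizer of $M_0$, and $M_0''(t_0)<0$. By (9),

$$\frac{t_0}{\rho}=\frac{1+Q(\theta)^2}{Q(\theta)^2+Q(\theta)\cot\theta}>1 .$$

By (7) and (8), every choice of maximizers in Lemma 1 satisfies $t^*\to t_0$. Finally, $\bar{\mathbf z}(\ell)=\boldsymbol\beta\,\mathbb E[L\mid L\ge\ell]$ by symmetry, and $\mathbb E[L\mid L\ge\ell]/\ell\to\nu/(\nu-1)$ by Proposition 4 of GKK. ∎

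*Proof of Corollary 1.* The region consists of points $\sum w_i\mathbf Z_i$ with $\sum w_i=1$ and $\sum\{nw_i-1-\log(nw_i)\}\le C$. Each summand is nonnegative, so the $nw_i$ are bounded and $\sum(nw_i-1)^2\le C$.

By the Cauchy–Schwarz inequality, every point of the region lies within $Cn^{-1}(\sum\|\mathbf Z_i\|^2)^{1/2}$ of the sample mean. The conditional second moments are $O(\ell^2)$, again by Proposition 4 of GKK. The whole region therefore lies within $O_P(\ell/\sqrt n)$ of $\bar{\mathbf z}(\ell)$. Hence $\kappa'_\ell\,\mathcal C_{1-\alpha,n}/\ell$ shrinks to $\boldsymbol\beta$, while $\mathbf z^*(\ell)/\ell\to(t_0/\rho)\boldsymbol\beta\ne\boldsymbol\beta$. ∎

### A.2. The slope of the profile

Choose a closed interval $J\subset(\rho,\infty)$, centred at $t_0$ and of length at most one, on which $M_0''\le-c$. If $\rho\ne\rho_*$, take $J$ short enough that $e$ does not vanish on it. Then $t^2+y^2\ge1+c$ for $t\in J$ and $y\ge e(t)$.

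Outside $J$, $M_0$ is bounded away from its maximum. Consequently $F_0$ satisfies (b) for small $\gamma$. By (7), $t^*\in J$ throughout $\mathcal P$ for small $\varepsilon$.

**Lemma 2.** *Let $q$ be locally Lipschitz with $|q(v)|+|q'(v)|=O(1/v)$. Then $M_q$ is Lipschitz on $J$. For almost every $t\in J$, with $e=e(t)$,*

$$M_q'(t)=b\,q(t^2+e^2)+2tM_{q'}(t). \tag{10}$$

*If $\rho<\rho_*$, then*

$$M_q'(t)=\Big(b-\frac te\Big)q(t^2+e^2)+t\int_e^\infty\frac{q(t^2+y^2)}{y^2}\,dy. \tag{11}$$

*For every $\rho$ and every $0<h\le1$,*

$$|M_q'(t)|\le C\Big\{\sqrt h\sup_{[t^2,t^2+h]}|q'|+\frac{|q(t^2+h)|+|q(t^2+e^2)|}{\sqrt h}+\int_{\sqrt h}^\infty\frac{|q(t^2+y^2)|}{y^2}\,dy\Big\}. \tag{12}$$

*The same statements hold for $\hat M$, uniformly for $\hat\rho$ near $\rho$.*

*Proof.* Differentiating (1) gives (10). On an interval of $y$ that excludes zero,

$$\int2q'(t^2+y^2)\,dy=\Big[\frac{q(t^2+y^2)}{y}\Big]+\int\frac{q(t^2+y^2)}{y^2}\,dy. \tag{13}$$

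Applying this on $[e,\infty)$ gives (11). For (12), bound the part $|y|\le\sqrt h$ of $M_{q'}$ directly. Then apply (13) to the remainder, which consists of at most two intervals. ∎

### A.3. The upper bound

*The dispersion matrix.* The estimator is equivariant, so we may take $\ell=1$ and use the coordinates of Lemma 1. A spherical pair with finite variances satisfies

$$\mathbb E[X_2^2;\,X_1\ge1]=\mathbb E[X_1(X_1-1);\,X_1\ge1].$$

Indeed, on a circle of radius $r$ with $r\cos\phi_0=1$, the difference of the integrands has angular integral $-r^2\sin2\phi_0+2r\sin\phi_0=0$.

Apply this identity to $L$ and each standardized component of $\mathbf Z-\boldsymbol\beta L$. Cross moments between these components vanish by symmetry. It follows that (4) returns $\Sigma$ when averages are replaced by expectations.

For $\nu>4$, condition (a) bounds the fourth moments and keeps the expected denominators away from zero. So $\Delta=|\hat\Sigma-\Sigma|=O_P(n^{-1/2})$, uniformly over $\mathcal P$. We condition on the first half of the sample and discard an event of probability at most $\eta/2$, so that $\Delta\le Cn^{-1/2}$.

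*Decomposition.* In the coordinates $\hat\Sigma^{-1/2}\mathbf Y$, the event $L\ge1$ is a half-space at distance one from the origin. Thus $V_i$ has density $c_*W\tilde F$. Here $c_*$ is bounded above and below, and $\tilde F(v)$ is an average of values $F(v')$ with $v'\ge1$ and $v'=v(1+O(\Delta))$. Condition (a) gives $|vF'(v)|\le CF(v)$, so $\tilde F=F\,(1+O(\Delta))$.

Set $q=K_h*\tilde F-F$ and write

$$D=c_*^{-1}\hat M_{\hat F}-M_F=(\hat M_F-M_F)+\hat M_q+S .$$

The term $S$ is the centred average of the independent functions

$$\xi_i(t)=\hat M_{K_h(\cdot-V_i)}(t)\big/\{c_*W(V_i)\}.$$

On $J$, $\xi_i$ vanishes unless $V_i\ge1+c$. On that range $1/W$ and the density of $V_i$ are bounded.

By (1) and (10), $\hat M_F-M_F$ and its derivative are $O(\Delta)$ on $J$. The definition of $\hat t$ and condition (b) give

$$c(\hat t-t^*)^2\le D(\hat t)-D(t^*). \tag{14}$$

*The first two cases of (6).* Here $\Delta=O(h^s)$. Taylor's theorem gives $|q|\le Ch^s$ and $|q'|\le Ch^{s-1}$ on $v\ge1+c$. Let $I_i$ be the indicator of $|V_i-t^2-\hat e(t)^2|\le h$, where $\hat e$ is $e$ with $\hat\rho$ in place of $\rho$.

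If $\rho<\rho_*$, then (11) gives

$$|\hat M_q'|\le Ch^s,\qquad|\xi_i'|\le C(h^{-1}I_i+1),\qquad\mathbb E\,S'(t)^2\le\frac C{nh}=Cr_n^2 .$$

If $\rho\ge\rho_*$, then (12) gives

$$|\hat M_q'|\le Ch^{s-1/2},\qquad|\xi_i'|\le C\{h^{-3/2}I_i+(|V_i-t^2|+h)^{-3/2}\},\qquad\mathbb E\,S'(t)^2\le\frac C{nh^2}=Cr_n^2 .$$

In both cases $\mathbb E|D'(t)|\le Cr_n$ for almost every $t\in J$. If $x<|\hat t-t^*|\le2x$, then by (14) the integral of $|D'|$ over $J\cap[t^*-2x,t^*+2x]$ is at least $cx^2$. By Markov's inequality this has probability at most $Cr_n/x$. Summing over $x=2^jBr_n$, $j\ge0$, gives

$$\mathbb P(|\hat t-t^*|>Br_n)\le C/B .$$

*The third case.* Now $h=1/n$, and (7) gives $|\hat M_q|\le C(\Delta+h)$ on $J$. The substitution $v=t^2+y^2$ shows that

$$|\xi_i(t)|\le C(|V_i-t^2|+h)^{-1/2}.$$

Hence $|\xi_i|\le C\sqrt n$ and $\mathbb E\,\xi_i^2\le C\log n$. Bernstein's inequality gives, for $B\ge1$,

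$$\mathbb P\big(|S(t)|>Bn^{-1/2}\log n\big)\le2n^{-cB}.$$

By (12), $|S'|\le Cn^{3/2}$. A union bound over a grid of mesh $n^{-2}$ therefore gives $\sup_J|D|=O_P(n^{-1/2}\log n)$. Then (14) gives $|\hat t-t^*|=O_P(r_n)$.

In all three cases $\|\hat{\mathbf z}-\mathbf z^*\|\le C(|\hat t-t^*|+\Delta)$, and all bounds are uniform over $\mathcal P$. This proves Theorem 1(iii). ∎

### A.4. The lower bounds

Fix $\Sigma$ and take $\ell=1$. We use generators $F=F_0+q$, extended by a constant to $[0,1]$. Each $q$ is smooth and supported in a fixed compact subset of $(1,\infty)$, and $\sup|q|\to0$. Condition (a) and monotonicity hold whenever the Hölder norm of $q$ is small enough.

Let $P_q$ be the law of one observation. We construct a prior on $q$ with three properties.

1. Every $F_0+q$ satisfies (a) and (b).
2. Its maximizer satisfies $|t^*-t_0|\ge2cr_n$.
3. The mixture $\bar P$ of the laws $P_q^n$ is within $\eta$ of $P_0^n$ in total variation.

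These properties imply (i) and (ii). Let $\mathbf z_0$ be the scenario under $P_0$. Applying property 3 to the event $\|\tilde{\mathbf z}-\mathbf z_0\|<cr_n$ shows that the error probability under $P_0$ and the prior average error probability sum to at least $1-\eta$. This gives (i).

Under $\bar P$, a valid region contains a point at distance at least $2cr_n$ from $\mathbf z_0$ with probability at least $1-\alpha$. Under $P_0^n$, it therefore contains both such a point and $\mathbf z_0$ with probability at least $1-2\alpha-\eta$. This gives (ii).

To check property 3, note that $dP_q/dP_0=(1+X_q)/(1+\mathbb E_0X_q)$, where $X_q=(q/F_0)(R^2)$. For independent draws $q_1,q_2$ from the prior, it follows that

$$1+\chi^2(\bar P,P_0^n)\le\mathbb E\exp\Big\{Cn\Big(\int|q_1q_2|+\int|q_1|\int|q_2|\Big)\Big\}. \tag{15}$$

The total variation distance is at most $\sqrt{\chi^2}$.

#### A single bump: the first two cases of (6)

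Let $\varphi\ge0$ be smooth and supported on $[-1,1]$, with $\varphi(0)=1$. With $h=n^{-1/(2s+1)}$ and a small constant $\varepsilon_1$, put all prior mass on

$$q(v)=\varepsilon_1h^s\varphi\Big(\frac{v-v_0}h\Big),\qquad v_0=\begin{cases}t_0^2+e(t_0)^2,&\rho<\rho_*,\\ t_0^2+2h,&\rho\ge\rho_*.\end{cases}$$

Its Hölder norm is $O(\varepsilon_1)$, and the exponent in (15) is $O(\varepsilon_1^2)$. This gives (a) and property 3.

Differentiate (10) and apply Lemma 2 to $q'$. On $J$ we obtain $|M_q''|\le C\varepsilon_1h^{s-1}$ if $\rho<\rho_*$, and $|M_q''|\le C\varepsilon_1h^{s-3/2}$ otherwise. In the cases considered, both bounds are $O(\varepsilon_1)$. So $-C\le M_F''\le-c$ on $J$ for small $\varepsilon_1$. Since $M_q\to0$ uniformly, (b) holds with a fixed $\gamma$, and $|t^*-t_0|\ge c|M_q'(t_0)|$.

If $\rho<\rho_*$, then (11) gives

$$M_q'(t_0)=\{b-t_0/e(t_0)\}\,\varepsilon_1h^s+O(h^{s+1}).$$

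The coefficient in braces is nonzero because $t_0\ne\rho$.

If $\rho\ge\rho_*$, the boundary terms in (10) and (13) vanish for small $h$. Therefore

$$M_q'(t_0)\ge t_0\int_0^\infty q(t_0^2+y^2)\,y^{-2}\,dy\ge c\,\varepsilon_1h^{s-1/2}.$$

This gives property 2 in both cases.

#### A logarithmic peak: the third case of (6)

Here we add a narrow peak to the profile at a random location. The peak is spread over a range of scales, which increases its height for a given $L^2$ norm of $q$.

Choose exponents

$$\tfrac14<p_2<p_1<\min\{\tfrac3{10},\tfrac1{2s+1}\},$$

which is possible because $s<3/2$. Set

$$a_1=n^{-p_1},\qquad a_2=n^{-p_2},\qquad\lambda=\lambda_0n^{-1/2},\qquad\delta=\delta_0r_n .$$

The small constants $\lambda_0$ and $\delta_0$ will be chosen in that order. Using the principal branch, define

$$G(v)=\operatorname{Re}\int_{a_1}^{a_2}\frac i2\,(v+ia)^{-3/2}\,da .$$

For $j=0,1,2$,

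$$|G^{(j)}(v)|\le C\min\{(|v|+a_1)^{-1/2-j},\ a_2|v|^{-3/2-j}\}. \tag{16}$$

In particular, $\int|G|\le C\sqrt{a_2}$ and $\int G^2\le C\log n$. Since $\int_{\mathbb R}(z+y^2)^{-3/2}dy=2/z$ for $z\notin(-\infty,0]$,

$$\Lambda(x):=\int_{\mathbb R}G(x+y^2)\,dy=\int_{a_1}^{a_2}\frac{a\,da}{x^2+a^2}=\frac12\log\frac{x^2+a_2^2}{x^2+a_1^2}. \tag{17}$$

Let $w_0=t_0^2\ge\rho^{-2}>1$. Fix a smooth cutoff $\psi$, compactly supported in $(1,\infty)$ and equal to one near $w_0$. The prior is

$$q(v)=\lambda\,\psi(v)\,G(v-\omega),\qquad\omega\text{ uniform on }[w_0+\delta,\,w_0+2\delta].$$

By (16) and interpolation, the Hölder norm of $q$ is $O(\lambda a_1^{-1/2-s})=o(1)$. So (a) holds.

*Property 3.* First, $n(\int|q|)^2=O(a_2)\to0$. If $|\omega_1-\omega_2|\ge\sqrt{a_2\delta}$, every $v$ is at least half this distance from one of the two centres. Then (16) gives

$$n\int|q_1q_2|\le C(a_2/\delta)^{3/4}\to0 .$$

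The complementary event has probability at most $2\sqrt{a_2/\delta}=O(n^{-(p_2-1/4)/2})$. On that event the exponent in (15) is at most $C\lambda_0^2\log n$. For small $\lambda_0$, the right side of (15) therefore tends to one.

*The perturbed profile.* Use the variables $w=t^2$ and $x=w-\omega$ on a short fixed interval $J'$ around $w_0$. Take $J'$ inside the interior of $\{\psi=1\}$. Let $\zeta=1$ if $\rho>\rho_*$, and $\zeta=1/2$ if $\rho=\rho_*$. We claim that

$$M_q(\sqrt w)=\zeta\lambda\Lambda(x)+T(w),\qquad\sup_{J'}|T'|=o(\delta),\qquad\sup_{J'}|T''|=o(1). \tag{18}$$

Removing the cutoff changes $M_q$ by an integral in which the argument of $G$ is at least a positive constant. By (16), this integral has $C^2$ norm $O(\lambda)=o(\delta)$. If $\rho>\rho_*$, then $e\le-c$ on $J'$, and the same bound applies to the missing range $y<e$. With (17), this proves (18) for $\rho>\rho_*$.

If $\rho=\rho_*$, the remaining term is $-\lambda\int_0^{e}G(x+y^2)\,dy$, where $|e|\le C(\delta+|x|)$. Since $\delta^2=o(a_1)$ and $J'$ is short, we have $|x+y^2|+a_1\ge(|x|+a_1)/2$ in this integral. For $j=1,2$, its $j$th derivative is thus at most

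$$C\lambda\big\{(\delta+|x|)(|x|+a_1)^{-1/2-j}+(|x|+a_1)^{1/2-j}\big\}\le C\lambda\delta\,a_1^{-1/2-j}.$$

Because $p_1<3/10$, this is $o(\delta)$ for $j=1$ and $o(1)$ for $j=2$. This completes the proof of (18).

*Condition (b) and property 2.* Put $N(w)=M_0(\sqrt w)+T(w)$. For large $n$, $N''\le-c$ on $J'$ and $|N'(\omega)|\le C\delta$, with constants independent of $\lambda_0$ and $\delta_0$. Hence

$$N(\omega+x)-N(\omega)\le-\tfrac c4x^2+C\min(\delta|x|,\delta^2).$$

We compare the last term with the drop $\zeta\lambda\{\Lambda(0)-\Lambda(x)\}$, using (17).

* For $a_1/4\le|x|\le a_2$, the drop is at least a constant times $\lambda$, while $\delta|x|\le\delta a_2=o(\lambda)$.
* For $|x|\ge a_2$, the drop is at least a constant times $\lambda\log n$. This exceeds $C\delta^2$ when $\delta_0$ is small.

Consequently, for $w\in J'$ with $|x|\ge a_1/4$,

$$M_F(\sqrt w)\le M_F(\sqrt\omega)-\tfrac c4x^2. \tag{19}$$

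On $|x|\le a_1/2$, each function $a/(x^2+a^2)$ in (17) is concave. So $w\mapsto M_F(\sqrt w)$ has second derivative at most $-c$ there. It therefore has a unique maximizer $\omega+x^*$ on $J'$, with $|x^*|<a_1/4$, and it falls quadratically from this maximum on $|x|\le a_1/2$.

For $|x|\ge a_1/2$ we have $|x-x^*|\le\frac32|x|$, so (19) extends the quadratic bound to all of $J'$. For the remaining values of $t$, $M_F$ stays a fixed amount below its maximum, because $M_q\to0$ uniformly. Thus (b) holds with a fixed $\gamma$.

Finally, $(t^*)^2-t_0^2\ge\delta-a_1/4\ge\delta/2$, which gives property 2. This proves Theorem 1(i) and (ii). ∎

### A.5. A single distribution

*Proof of Corollary 2.* Use the construction of section A.4 with $\eta=1/3$, and with $\varepsilon$ reduced by a constant factor. Let $\pi_n$ give mass $1/2$ to $q=0$ and mass $1/2$ to the prior constructed there. Under $\pi_n$, every estimator has average probability at least $1/3$ of an error of at least $cr_n$.

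For a rapidly increasing sequence $n_k$, draw $q_k\sim\pi_{n_k}$ independently. Put $g=1$ on $[0,1]$ and

$$g(v)=F_0(v)\Big\{1+\sum_k(q_k/F_0)(v/\ell_{n_k}^2)\Big\},\qquad v\ge1 .$$

The summands have widely separated supports on the logarithmic scale, and their heights tend to zero. So $g$ is nonincreasing, has tail index $\nu$, and satisfies (a) at every $\ell\ge1$.

At level $\ell_{n_k}$, the earlier summands are supported below $\ell_{n_k}^2$ and have no effect. Let $B_k=(\ell_{n_{k+1}}/\ell_{n_k})^2$. The later summands change the law of the sample by $O(n_kB_k^{-\nu/2})$ in total variation. By (7), they change the profile by $O(B_k^{-(m-1)/2})$. Choose $n_{k+1}$ so large that these quantities are $o(1)$ and $o(r_{n_k}^2)$, respectively. By (b), every maximizer then moves by $o(r_{n_k})$.

At sample size $n_k$, the probability of an error of at least $c\,\ell_{n_k}r_{n_k}/2$, averaged over $g$, is therefore at least $1/3-o(1)$. By the reverse Fatou lemma, some realization of $g$ has limit superior at least $1/3$. The statement about regions follows by taking a point of the region as the estimator. ∎
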